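\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\f{Fr\'echet }
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Direct Proof of Universal Approximation for\\ End-to-End Metric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outputs in a metric space can be predicted by a weighted \f mean whose weights come from a ReLU network with a softmax output layer. Zhou, Iao and M\"uller introduced this model, called E2M, and derived its universal approximation property from the Berge Maximum Theorem and the classical density theorems for neural networks. We prove their theorem in full without either tool. A kernel average of the target weights is a piecewise linear vector divided by the sum of its coordinates, and the softmax layer can perform this division. The observation gives an explicit network with three hidden layers, and the whole proof consists of a finite cover, a one-line error estimate and a subsequence argument. As a complement, we show that the convergence rate for training E2M with Adam needs no curvature assumption when the decay parameters satisfy $\beta_1^2\le\beta_2$.
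\end{abstract}

\section{Introduction}
Distributions, networks and covariance matrices now appear routinely as responses in regression. Such objects can be compared through a metric, but in general they cannot be added or rescaled, so a neural network cannot produce them through a linear output layer. The E2M model of \citet{zhou:26} lets the network output weights instead, and predicts the corresponding weighted \f mean of the training outputs.

The main theoretical guarantee for E2M is a universal approximation theorem: in a compact space with unique weighted means, every target generated by a continuous weight function can be approximated uniformly by the model. The published proof obtains continuity of the mean from the theory of set-valued maps, and obtains the network from \citet{cybe:89} and \citet{horn:91}, whose proofs rest on the Hahn--Banach and Riesz representation theorems. Those two papers treat bounded activations and linear outputs, so further steps are needed to reach the ReLU and softmax architecture of E2M.

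In this paper we use the softmax layer to avoid density theorems altogether. Any continuous function is close to a local average of finitely many of its values. With a tent-shaped kernel, a ReLU network computes the numerator of this average exactly, and only the division by the total kernel mass remains. For a simplex-valued function, that mass is the sum of the coordinates of the numerator. The missing division is therefore the normalization that softmax already performs.

The paper makes two contributions.
\begin{itemize}
\item We give a self-contained proof of the universal approximation theorem for E2M, under its original hypotheses and with both of its conclusions (Theorem~\ref{thm:ua}). The network is written down explicitly, weights on the boundary of the simplex need no separate treatment, and only elementary facts about compact sets are used.
\item Independently of this, we give a direct proof of the companion convergence rate for Adam in the range $\beta_1^2\le\beta_2$ (Theorem~\ref{thm:adam}). It uses neither Hadamard geometry nor a Lipschitz bound for the \f mean.
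\end{itemize}

\section{Related Work}
Four lines of research bear on the argument. We indicate what is taken from each.

\paragraph{Networks with metric space-valued outputs.}
The model and the statement of Theorem~\ref{thm:ua} are due to \citet{zhou:26}. Approximation theorems for other architectures that end in a barycenter appear in \citet{krat:23}, \citet{kim:25} and \citet{yuan:26}. Our treatment of the \f mean is the textbook subsequence argument for the continuity of a unique minimizer.

\paragraph{Softmax output layers.}
The usual proof of universality for softmax networks moves the target into the interior of the simplex, passes to logits, applies a density theorem for real-valued networks such as that of \citet{lesh:93}, and carries the error back through softmax; see \citet{krat:22} and \citet{yuan:26}. The construction closest to ours is that of \citet{bos:22}, who first approximate class probabilities by ReLU networks and then apply a ReLU approximation of the logarithm. We borrow the idea of placing an approximate logarithm before the softmax. What changes is its input, which here is an unnormalized kernel sum and need not be close to the target. This removes the first approximation step, where the difficulty lies.

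\paragraph{Elementary approximation arguments.}
\citet{moni:24} and \citet{sung:26} prove density theorems for real-valued networks by elementary means, using separation lemmas followed by an error-reduction argument. Neither step is needed below. The kernel averages that we use go back to \citet{nada:64}, \citet{wats:64} and \citet{shep:68}, and the representation of tents and polygonal functions by ReLU units is standard.

\paragraph{Convergence of Adam.}
\citet{zhou:26} bound the gradient of the loss through the variance inequality of \citet{stur:03} and then invoke \citet{zahe:18}. We replace the first step by the familiar fact that a bounded function with a Lipschitz gradient has a bounded gradient. For the second we use, with a different coefficient, the Lyapunov function of \citet{bara:20}, who prove a closely related bound for Adam without bias correction.

\section{Preliminaries}
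Fix points $Y_1,\dots,Y_n$ in a metric space $(\Omega,d)$, and let $\Delta^{n-1}$ be the set of probability vectors in $\mathbb{R}^n$. For $v\in\Delta^{n-1}$, the weighted \f mean $\mu(v)$ is the minimizer over $y\in\Omega$ of
\[
F(v,y)=\sum_{i=1}^n v_i\,d^2(y,Y_i).
\]
As a finite sum of products of continuous functions, $F$ is jointly continuous.

Write $t_+=\max\{t,0\}$ for the ReLU activation and $\softmax(z)_i=e^{z_i}/\sum_j e^{z_j}$. Following \citet{zhou:26}, a \emph{neural network} is a map $w_\theta=\softmax\circ z$, where $z:\mathbb{R}^p\to\mathbb{R}^n$ is a fully connected ReLU network with parameters $\theta$ and an affine last layer. The E2M predictor is $m_\theta=\mu\circ w_\theta$. The target is $m=\mu\circ w$ for a given continuous function $w:\mathbb{R}^p\to\Delta^{n-1}$.

\section{Methodology}\label{sec:met}
Given a nonempty compact set $K\subset\mathbb{R}^p$ and a tolerance $\gamma>0$, we build the network in two steps.

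\subsection{Kernel Sums}
By uniform continuity, there is $r>0$ such that $\|w(x)-w(a)\|_\infty\le\gamma$ for all $x,a\in K$ with $\|x-a\|_1<r$. Cover $K$ by open $\ell_1$-balls of radius $r$ whose centers form a finite set $A\subset K$, and put
\begin{equation}\label{eq:kernel}
\phi_a(x)=M\,(r-\|x-a\|_1)_+,\qquad u(x)=\sum_{a\in A}\phi_a(x)\,w(a),\qquad S(x)=\sum_{a\in A}\phi_a(x).
\end{equation}
Since $S/M$ is continuous and positive on $K$, we may fix $M>0$ so large that $S\ge 2n/\gamma$ on $K$. The coordinates of each $w(a)$ sum to one, which gives the key identity
\begin{equation}\label{eq:key}
S(x)=u_1(x)+\dots+u_n(x).
\end{equation}

\subsection{Normalization by Softmax}
By \eqref{eq:key}, the kernel average $u/S$ equals $\softmax(\log u)$ wherever all $u_i$ are positive. Because $S$ is large, a crude substitute for the logarithm will do. Fix an integer $J\ge Mr|A|$, so that $0\le u_i\le J$. Let $\Lambda:[0,J]\to\mathbb{R}$ interpolate linearly between the values $\Lambda(j)=\log(j+1)$, $j=0,\dots,J$. The network is
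\begin{equation}\label{eq:net}
w_{\theta^*}(x)=\softmax\big(\Lambda(u_1(x)),\dots,\Lambda(u_n(x))\big).
\end{equation}

\section{Theory}
We first record the accuracy of \eqref{eq:net}, then state the universal approximation theorem, and finally turn to training. Appendix~\ref{app:proof} contains the proofs.

\begin{lemma}\label{lem:net}
The map \eqref{eq:net} is a neural network with three hidden layers, and $\|w_{\theta^*}(x)-w(x)\|_\infty\le2\gamma$ for all $x\in K$.
\end{lemma}

To pass from weights to predictions, we adopt the hypothesis of \citet{zhou:26}.

\begin{assumption}\label{ass:uniq}
The function $F(v,\cdot)$ has exactly one minimizer for each $v\in\Delta^{n-1}$.
\end{assumption}

\begin{theorem}[\citealp{zhou:26}]\label{thm:ua}
Let $(\Omega,d)$ be compact, let Assumption~\ref{ass:uniq} hold, and let $\epsilon>0$. Then some neural network $w_{\theta^*}$ achieves
\[
\sup_{\|x\|\le1}d(m_{\theta^*}(x),m(x))<\epsilon.
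\]
Moreover, given a stochastically bounded random vector $X$ and $\delta>0$, some neural network $w_{\theta^*}$ achieves
\[
P\big(d(m_{\theta^*}(X),m(X))<\epsilon\big)>1-\delta.
\]
\end{theorem}

\begin{remark}[Depth]
The theorem does not prescribe a depth. Our proof gives three hidden layers, and hence any larger number, since nonnegative activations pass unchanged through further ReLU layers. The longer route through \citet{lesh:93} would also allow a single hidden layer.
\end{remark}

The remaining result concerns optimization and plays no part in the proof of Theorem~\ref{thm:ua}. For $\theta\in\mathbb{R}^q$, the E2M loss is
\[
\ell(\theta;(X,Y))=d^2(m_\theta(X),Y)+\lambda H(w_\theta(X)),\qquad H(v)=-\sum_{i=1}^n v_i\log(v_i+\delta_0),
\]
where $\lambda\in\mathbb{R}$ and $\delta_0>0$. Its expectation is denoted by $\mathcal{L}(\theta)$. Let $g_k$ be the average of $\nabla\ell(\theta_{k-1};\cdot)$ over $b$ fresh independent copies of $(X,Y)$. Adam \citep{king:15}, with $\eta,\epsilon_0>0$ and $\beta_1,\beta_2\in[0,1)$, starts from $\theta_0$ and $h_0=\nu_0=0$ and sets
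\begin{gather*}
h_k=\beta_1h_{k-1}+(1-\beta_1)g_k,\qquad \nu_k=\beta_2\nu_{k-1}+(1-\beta_2)g_k^2,\qquad \hat\nu_k=\nu_k/(1-\beta_2^k),\\
\theta_k=\theta_{k-1}-Q_kh_k,\qquad Q_k=\frac{\eta}{1-\beta_1^k}\,\diag\big(\sqrt{\hat\nu_k}+\epsilon_0\big)^{-1},
\end{gather*}
with squares and square roots taken coordinatewise.

\begin{assumption}\label{ass:smooth}
For every value of $(X,Y)$, the loss is differentiable in $\theta$ and its gradient is $\beta$-Lipschitz on $\mathbb{R}^q$.
\end{assumption}

\begin{theorem}\label{thm:adam}
Let $(\Omega,d)$ have finite diameter $D$, and let Assumptions~\ref{ass:uniq} and~\ref{ass:smooth} hold. If $\eta\le\epsilon_0/(2\beta)$ and $\beta_1^2\le\beta_2$, and $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the iterates, then
\[
E\big[\|\nabla\mathcal{L}(\theta_\tau)\|_2^2\big]=O\Big(\frac1T+\frac1b\Big).
\]
The implied constant depends only on $D,\lambda,\delta_0,\beta,\eta,\epsilon_0,\beta_1,\beta_2$.
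\end{theorem}

\begin{remark}[Range of the parameters]
\citet{zhou:26} additionally assume that $\Omega$ is a Hadamard space, that $w_\theta$ is Lipschitz in $\theta$, that the gradient variance is bounded and that $\beta_2$ is close to one. They state no restriction on $\beta_1$, but the result of \citet{zahe:18} that they apply is proved for $\beta_1=0$; see \citet[Section~3]{bara:20}. Theorem~\ref{thm:adam} covers that case as well as the default choice $(\beta_1,\beta_2)=(0.9,0.999)$. It does not cover $\beta_1^2>\beta_2$.
\end{remark}

\section{Discussion}
E2M was motivated by kernel regression, and the proof given here shows that kernel regression also explains its universality: the hidden layers form the kernel sums and the softmax layer normalizes them. No density theorem, set-valued analysis or Lipschitz estimate for softmax is involved. The construction makes no attempt to economize on width, so sharp approximation rates for smooth weight functions call for finer networks, such as those of \citet{bos:22}.

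\appendix
\section{Proofs}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:net}}
\begin{proof}
The first hidden layer computes $(x_l-a_l)_+$ and $(a_l-x_l)_+$ for $a\in A$ and $1\le l\le p$; for each $a$ these sum to $\|x-a\|_1$. The second computes the $\phi_a$, of which the $u_i$ are linear combinations. The third computes $(u_i-j)_+$ for $0\le j<J$. Since $\Lambda$ is polygonal with integer knots and $\Lambda(0)=0$, each $\Lambda(u_i)$ is a linear combination of these units.

Fix $x\in K$. The vector $u/S$ is a convex combination of values $w(a)$ with $\|x-a\|_1<r$, so $\|u/S-w(x)\|_\infty\le\gamma$. For $t\in[j,j+1]$, monotonicity gives $t\le j+1\le e^{\Lambda(t)}\le j+2\le t+2$. Hence $e^{\Lambda(u_i)}=u_i+\rho_i$ with $0\le\rho_i\le2$. Put $R=\sum_i\rho_i\le2n$. By \eqref{eq:key}, the $i$th coordinate of $w_{\theta^*}(x)$ is $(u_i+\rho_i)/(S+R)$, and
\[
\left|\frac{u_i+\rho_i}{S+R}-\frac{u_i}{S}\right|=\frac{|\rho_i-Ru_i/S|}{S+R}\le\frac{2n}{S}\le\gamma,
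\]
because $\rho_i$ and $Ru_i/S$ both lie in $[0,2n]$. Adding the two errors proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ua}}
\begin{proof}
There is $\gamma>0$ such that $d(\mu(v),\mu(v'))\le\epsilon/2$ whenever $\|v-v'\|_\infty\le2\gamma$. Otherwise we could find $v^k,\tilde v^k\in\Delta^{n-1}$ with $v^k-\tilde v^k\to0$ and $d(\mu(v^k),\mu(\tilde v^k))>\epsilon/2$. By compactness, along a subsequence both weight vectors tend to some $v$, while $\mu(v^k)\to y$ and $\mu(\tilde v^k)\to\tilde y\ne y$. Passing to the limit in
\[
F(v^k,\mu(v^k))\le F(v^k,\mu(v))
\]
shows that $y$ minimizes $F(v,\cdot)$. So does $\tilde y$, for the same reason, and this contradicts Assumption~\ref{ass:uniq}.

With this $\gamma$, Lemma~\ref{lem:net} gives $d(m_{\theta^*}(x),m(x))\le\epsilon/2$ for all $x\in K$. For the first assertion, let $K$ be the closed unit ball. For the second, let $K$ be a closed ball with $P(X\in K)>1-\delta$.
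\end{proof}

\subsection{Proof of Theorem~\ref{thm:adam}}
\begin{proof}
All norms are Euclidean. A function $f$ with $\beta$-Lipschitz gradient satisfies
\begin{equation}\label{eq:descent}
f(\theta-\zeta)\le f(\theta)-\langle\nabla f(\theta),\zeta\rangle+\tfrac{\beta}{2}\|\zeta\|^2,
\end{equation}
by integration along the segment. Since $-\log(1+\delta_0)\le H\le-\log\delta_0$, the loss takes values in a fixed interval of length $B=D^2+|\lambda|\log(1+1/\delta_0)$. Taking $f=\ell$ and $\zeta=\nabla\ell/\beta$ in \eqref{eq:descent} gives $\|\nabla\ell\|\le\Gamma:=\sqrt{2\beta B}$. We may therefore differentiate under the expectation. It follows that $\nabla\mathcal{L}$ is $\beta$-Lipschitz and that $\xi_k=g_k-\nabla\mathcal{L}(\theta_{k-1})$ satisfies $E\|\xi_k\|^2\le\Gamma^2/b$. Also $\|h_k\|\le\Gamma$ and $0\le\hat\nu_k\le\Gamma^2$, so
\begin{equation}\label{eq:Q}
\frac{\eta}{\Gamma+\epsilon_0}\,I\preceq Q_k\preceq\frac{1}{2\beta(1-\beta_1^k)}\,I.
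\end{equation}

For $k\ge2$ let $t_k=(1-\beta_2^{k-1})^{1/2}$. Then $\hat\nu_k\ge\beta_2\nu_{k-1}\ge\beta_1^2t_k^2\hat\nu_{k-1}$, which gives $\beta_1t_kQ_k\preceq Q_{k-1}$. Put $\kappa=(1+\beta_1)/2$. Since $\kappa^2>\beta_1$ and $t_k\to1$, there is $k_0\ge2$, depending only on $\beta_1$ and $\beta_2$, such that
\begin{equation}\label{eq:late}
\beta_1^2Q_k\preceq\kappa^2Q_{k-1}\quad\text{and}\quad Q_k\preceq\frac{2}{3\beta}\,I\qquad\text{for }k\ge k_0.
\end{equation}

Set $s_k=\langle h_k,Q_kh_k\rangle$ and $c=\kappa/(2-2\beta_1)$, and let $k\ge k_0$. The Cauchy--Schwarz inequality and \eqref{eq:late} give $\beta_1\langle h_{k-1},Q_kh_k\rangle\le\kappa\sqrt{s_{k-1}s_k}\le\kappa(s_{k-1}+s_k)/2$, whence
\[
\langle g_k,Q_kh_k\rangle=\frac{s_k-\beta_1\langle h_{k-1},Q_kh_k\rangle}{1-\beta_1}\ge\frac{s_k}{2}+c\,(s_k-s_{k-1}).
\]
Now apply \eqref{eq:descent} to $\mathcal{L}$ at $\theta_{k-1}$ with $\zeta=Q_kh_k$. Using $\langle\xi_k,\zeta\rangle\le\frac2\beta\|\xi_k\|^2+\frac\beta8\|\zeta\|^2$ and $\|\zeta\|^2\le\frac{2}{3\beta}s_k$, we find
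\[
\mathcal{L}(\theta_k)-\mathcal{L}(\theta_{k-1})\le-\langle g_k,Q_kh_k\rangle+\frac{2}{\beta}\|\xi_k\|^2+\frac{5}{12}s_k.
\]
With $\Phi_k=\mathcal{L}(\theta_k)+cs_k$, the last two displays combine to
\[
\frac{s_k}{12}\le\Phi_{k-1}-\Phi_k+\frac2\beta\|\xi_k\|^2\qquad\text{for }k\ge k_0.
\]

The values of $\mathcal{L}$ differ by at most $B$, and $0\le s_k\le\Gamma^2/\{2\beta(1-\beta_1)\}$ for all $k\ge1$. Summing, and bounding the terms with $k<k_0$ directly, yields $\sum_{k=1}^{T+1}E[s_k]=O(1+T/b)$. By \eqref{eq:Q}, the same bound holds for $\sum_{k=1}^{T+1}E\|h_k\|^2$. Finally,
\[
\nabla\mathcal{L}(\theta_k)=\frac{h_{k+1}-\beta_1h_k}{1-\beta_1}-\xi_{k+1},
\]
so $\sum_{k=1}^{T}E\|\nabla\mathcal{L}(\theta_k)\|^2=O(1+T/b)$. Dividing by $T$ gives the result.
\end{proof}

\end{document}
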